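# Sharp Conditions for Estimation of AC Networks and Their Voltage Sensitivities Without Phase Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart meters report voltage magnitudes and complex power injections, but no phase angles. This paper determines how many such snapshots are needed to identify an unknown network under the exact AC power flow equations. For a shunt-free network with $n+1$ metered buses, almost every set of $n$ snapshots determines the topology, the admittances and all phase angles, and hence every voltage sensitivity. Fewer snapshots are insufficient even with synchrophasors. If the slack injection is unmetered, or if unknown shunts are present, the exact number is $n+2$. Uniqueness is global, and it requires neither radial topology, small angles nor generic line parameters. Fixed power factors, which make sensitivity regression singular, do not prevent identification of a fully metered shunt-free network. The proofs combine reciprocity with a dimension count for isotropic subspaces.

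**Index Terms:** voltage sensitivity matrix, admittance matrix, phaseless observability, reciprocity, inverse problems.

## I. Introduction

The matrix $\tilde{\mathbf S}=[\,\mathbf S^v_p\ \ \mathbf S^v_q\,]$ describes how the voltage magnitudes at the $n$ PQ buses of a network respond to active and reactive power injections. When the network model is unreliable, this matrix must be estimated from measurements. In distribution systems those measurements rarely include phase angles.

Talkington et al. [1] studied this problem in the linearized model. They gave conditions under which magnitudes and power factors determine the injections, a property they call *phaseless observability*. They estimate $\tilde{\mathbf S}$ by regression on at least $2n$ finite differences, or by matrix completion from coefficients known in advance. A subsequent paper [2] recovers the angle blocks of the power flow Jacobian from its magnitude blocks. This leaves a basic question: *when do phaseless data determine the network, and how much more data does the loss of the angles require?*

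With synchrophasors the problem is linear [3]. Rin et al. [4], [5] showed that a shunt-free network with $n+1$ buses then needs exactly $n$ snapshots. Without angles, there are numerical methods [6], Cramér–Rao bounds [7], recovery guarantees for linearized radial networks [8], and bias analyses of small-angle estimators [9]. We know of no earlier global uniqueness theorem for general networks from finitely many phaseless AC snapshots.

This paper proves the counts in the last column of Table I.

**Table I. Number of generic snapshots needed to determine a network with $n+1$ buses**

| Setting | Shunts | Slack injection | With phasors | Without angles |
|---|---|---|---|---|
| (A) | none | metered | $n$ | $n$ |
| (B) | none | unmetered | $n$ | $n+2$ |
| (C) | unknown | metered | $n+1$ | $n+2$ |

Several of the tools are classical. The equations for the angles are the reciprocity relations given by Tellegen's theorem [10]. Dimension counts are standard in phase retrieval [11], [12], and algebraically independent coordinates are standard in rigidity theory [13]. The independent copies in Lemma 5 are the Morley sequences of model theory [14]. The new step is a bound on the dimension of *every* family of false solutions, valid for each fixed network.

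The contributions are:

1. Global uniqueness with the counts in Table I (Theorem 1), and matching lower bounds (Theorem 2).
2. Identifiability under arbitrary fixed power factors (Theorem 3).
3. Exact recovery of $\tilde{\mathbf S}$, and stability of the network estimate under small measurement errors (Corollaries 1 and 2).

## II. Preliminaries

### A. Data Input Assumptions

Bus $0$ is the slack bus, $\mathcal N=\{1,\dots,n\}$ is the set of PQ buses, and $N=n+1$. The subscript $\mathcal N$ restricts a vector or a square matrix to the PQ buses. A star denotes entrywise conjugation, and $j=\sqrt{-1}$.

**Assumption 1.** The admittance matrix $Y\in\mathbb C^{N\times N}$ is symmetric, and the graph of its nonzero off-diagonal entries is connected.

We call the network *shunt-free* if $Y\mathbf 1=0$ and $Y_{\mathcal N}$ is invertible. The second condition holds, for example, when every line has positive conductance.

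A *state* is a vector $V\in\mathbb C^N$ with nonzero entries $V_i=v_ie^{j\theta_i}$. Its injections are
$$p_i+jq_i=V_i\,(YV)_i^*. \tag{1}$$
A *snapshot* records $v_0$ and $(v_i,p_i,q_i)$ for $i\in\mathcal N$. We observe snapshots of $m$ states $V^1,\dots,V^m$ in one of three settings.

- **(A)** The network is shunt-free, and $p_0,q_0$ are also recorded.
- **(B)** The network is shunt-free, and $p_0,q_0$ are not recorded. These are the data of [1], together with the slack voltage magnitude.
- **(C)** Only Assumption 1 is imposed, and $p_0,q_0$ are recorded.

Set $m_*=n$ in (A), and $m_*=n+2$ in (B) and (C).

An *explanation* of the data is a symmetric matrix $Y'$, with $Y'\mathbf 1=0$ in (A) and (B), together with states that reproduce the snapshots. Its topology and its angles are unrestricted. The slack bus is the angle reference, so these states have the true slack voltages.

A *sign matrix* is a diagonal matrix $\Sigma$ with entries $\pm1$ and $\Sigma_{00}=1$. In (C), the matrix $\Sigma Y\Sigma$ with states $\Sigma V^t$ is always an explanation. The data *determine the network* if there is no explanation other than the true one in (A) and (B), or other than these sign changes in (C). At most one sign change keeps all line angle differences below $90^\circ$.

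"Almost every" refers to Lebesgue measure on $(V^1,\dots,V^m)\in\mathbb C^{Nm}$. Multiplying a state by a nonzero scalar does not affect uniqueness, so one may equally fix $V_0^t=1$. The map $V_{\mathcal N}\mapsto(p_{\mathcal N},q_{\mathcal N})$ is polynomial and sends null sets to null sets. Theorem 1 therefore applies to every power flow solution of almost every sequence of injections.

### B. The Angle Equations

Each state of an explanation has the form $DV$, where $D$ is diagonal with entries of modulus one and $D_{00}=1$. By (1), the injections at bus $i$ agree exactly when $(Y'DV)_i=(DYV)_i$.

We call any invertible complex diagonal $D$ with $D_{00}=1$ a *phase matrix*. Put $d=n$ in (A) and (B), and $d=N$ in (C). Define $x(V,D)\in\mathbb C^{2d}$ by
$$x(V,D)=\begin{cases}\big((DV)_{\mathcal N}-V_0\mathbf 1,\ (DYV)_{\mathcal N}\big)&\text{in (A), (B)},\\ \big(DV,\ DYV\big)&\text{in (C)}.\end{cases}\tag{2}$$

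Equip $\mathbb C^{2d}$ with the symplectic form $\omega((u,w),(u',w'))=u^Tw'-w^Tu'$, and write $E^\perp$ for the $\omega$-orthogonal complement of $E$. A subspace is *isotropic* if $E\subseteq E^\perp$, and *Lagrangian* if $E=E^\perp$. Every isotropic subspace lies in a Lagrangian one. The graph of a $d\times d$ matrix is Lagrangian exactly when the matrix is symmetric.

The vectors $x(V^t,D^t)$ of an explanation lie in the graph of $Y'_{\mathcal N}$ in (A) and (B), and in the graph of $Y'$ in (C). Hence
$$\omega\big(x(V^s,D^s),\,x(V^t,D^t)\big)=0,\qquad s<t. \tag{3}$$
In (A), Kirchhoff's current law adds
$$\mathbf 1^TD^tYV^t=0. \tag{4}$$

These are the *angle equations*. They can be formed without knowing $Y$, because in terms of the candidate angles $\vartheta_i=\arg (DV)_i$,
$$(DV)_i=v_ie^{j\vartheta_i},\qquad (DYV)_i=\frac{p_i-jq_i}{v_i}\,e^{j\vartheta_i}. \tag{5}$$

There are $nm$ unknown angles. There are $m(m+1)$ real equations in (A), and $m(m-1)$ in (B) and (C). The system thus first becomes overdetermined at $m=m_*$. This count proves nothing by itself, since the equations can be dependent along special families of angles.

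### C. Transcendence Degree

Fix a countable algebraically closed field $\mathbb F\subset\mathbb C$ containing the entries of $Y$ and $Y^*$. For finite tuples $u,w$ of complex numbers, let $h(u\mid w)$ be the transcendence degree of $\mathbb F(u,w)$ over $\mathbb F(w)$. We write $h(u)$ when $w$ is empty. A subspace stands for the entries of its reduced row echelon basis. We use three standard facts [15]:

- $h(u,u'\mid w)=h(u\mid w)+h(u'\mid u,w)$.
- Enlarging $w$ cannot increase $h(u\mid w)$.
- If $u$ lies on a variety defined over $\mathbb F(w)$, then $h(u\mid w)$ is at most the dimension of that variety.

States $V^1,\dots,V^m$ are *generic* if their entries and the conjugates of their entries are $2Nm$ algebraically independent numbers over $\mathbb F$. Since $\mathbb F$ is countable, almost every choice is generic.

## III. Analysis of the Angle Equations

### A. Regular States and Isotropic Subspaces

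The ratios $y_i=(YV)_i/V_i=(p_i-jq_i)/v_i^2$ are known at the metered buses. Call $V$ *regular* for $Y$ if $Y_{\mathcal N}-\operatorname{diag}(y_{\mathcal N})$ is invertible. In that case
$$V_{\mathcal N}=-\big(Y_{\mathcal N}-\operatorname{diag}(y_{\mathcal N})\big)^{-1}Y_{\mathcal N0}\,V_0. \tag{6}$$

Equation (6) has two consequences for regular $V$. First, $(V,D)$ is a rational function over $\mathbb F$ of $x(V,D)$ and $V_0$, because these determine $DV$ and $y_{\mathcal N}$. Second, an explanation with $Y'=\Sigma Y\Sigma$ must have state $\Sigma V$.

The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $Y'$ be a symmetric matrix with connected graph. Every vector whose entries are algebraically independent over $\mathbb F(Y')$ is regular for $Y'$.*

**Lemma 2.** *Let $E\subset\mathbb C^{2d}$ be isotropic of dimension $\sigma=d-a$, and let $U$ be a subspace of dimension $d-e$. Put $\mu=\dim(E\cap U)$ and $\beta=\sigma-\mu$. Then*
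$$h(E\mid U)\le \sigma a+d\beta-\tfrac12\beta(\beta-1)-e\mu. \tag{7}$$
*If $U$ is not isotropic and $\mu\ge1$, the bound improves by $\mu-1$. Every Lagrangian $L\supseteq E$ satisfies $2h(L\mid E)\le a(a+1)$.*

**Lemma 3.** *Let $Y'$ be symmetric, $D$ a phase matrix, and $V$ a state with $Y'DV=DYV$. If $h(y_{\mathcal N}\mid Y')=n$, then $D$ is a sign matrix and $Y'=DYD$.*

### B. The Main Dimension Bound

A list of tuples is *exchangeable* if permuting the tuples preserves all polynomial relations over $\mathbb F$.

**Lemma 4.** *Let $m=m_*$, and let $(V^t,D^t)$, $t=1,\dots,m+1$, be an exchangeable list of regular states and phase matrices. Suppose that all $x^t=x(V^t,D^t)$ lie in a Lagrangian $L$. In (A) and (B) suppose $D^t\ne\mathrm{Id}$, and in (A) suppose (4). Write $\mathbf V=(V^1,\dots,V^m)$, $\mathbf D=(D^1,\dots,D^m)$ and*
$$\Phi=h(\mathbf D)+2h(L,\mathbf V\mid\mathbf D).$$
*Then $\Phi<2Nm$ in (A) and (B). In (C), $\Phi\le2Nm$, with equality only if $h(x^t\mid L)=N$ for some $t$.*

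*Proof.* **Step 1: the subspaces.** Let $W_t$ be the image of the linear map $V\mapsto x(V,D^t)$, with $V$ restricted by (4) in setting (A).

This map is injective. In (C) that is clear. In (A) and (B), $x(V,D^t)=0$ gives $V=V_0\mathbf 1$ and then $V_0(D^t\mathbf 1-\mathbf 1)=0$, so $V=0$. The restriction (4) is nontrivial because $YD^t\mathbf 1\neq0$. Hence $\dim W_t=d+e$, where $e=1$ in (B) and $e=0$ otherwise.

Let $E\subseteq L$ be the span of $x^1,\dots,x^{m+1}$, and put
$$\sigma=\dim E=d-a,\qquad \kappa=\dim(E\cap W_t),\qquad \lambda=\dim(E\cap W_t^\perp),\qquad r=d+e-\kappa .$$
By exchangeability these numbers do not depend on $t$. Also $\kappa\geq1$, since $x^t\ne0$. The pairing of $E$ with $W_t$ under $\omega$ has rank $\sigma-\lambda$, and the subspace $E\cap W_t$ of $W_t$ pairs to zero with $E$. Therefore
$$\sigma-\lambda\le r. \tag{8}$$

Take $U=W_1$ if $e=0$ and $\kappa>\lambda$, and take $U=W_1^\perp$ otherwise. Then $\dim U=d-e$. With $\mu$ and $\beta$ as in Lemma 2, we have $\beta\le\sigma-\lambda\le r$. If $e=0$, then $\mu\ge\kappa$, so $r-\beta\ge a$.

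**Step 2: the states given the phases.** If the rank of each sublist of a list of vectors depends only on its length, then any $i$ of the vectors have rank $\min(i,\text{total rank})$. By exchangeability, any $\sigma$ of the $x^t$ therefore form a basis of $E$.

Fix $t$. Since $m\ge d\ge\sigma$, the vectors $x^s$ with $s\ne t$ span $E$. Using the permutations that fix $t$, we see that any $i$ of the functionals $\omega(x^s,\cdot)|_{W_t}$, $s\ne t$, have rank $\min(i,\sigma-\lambda)\ge\min(i,\beta)$.

For $t\le\sigma$, the vector $x^t$ lies in $W_t$ and is annihilated by the functionals with $s<t$. For $t>\sigma$, it lies in $E\cap W_t$, and $E$ is spanned by the earlier vectors. Since $x^t$ and $D^t$ determine $V^t$,
$$h(\mathbf V\mid\mathbf D)\le\sum_{t=1}^{\sigma}\big(\kappa+r-\min(t-1,\beta)\big)+(m-\sigma)\kappa
= m\kappa+\sigma(r-\beta)+\tfrac12\beta(\beta+1). \tag{9}$$

**Step 3: the states and phases together.** Let $\eta=\max_t h(V^t,D^t\mid E)$. By (6), $\eta\le\sigma+1$ in (A) and (B). In (C), $V_0^t$ is an entry of $x^t$, so $\eta=\max_t h(x^t\mid E)\le\sigma$. Adjoining in turn $D^1$, $E$, $V^1$ and the remaining pairs gives
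$$h(\mathbf V,\mathbf D)\le h(D^1)+h(E\mid U)+\kappa+(m-1)\eta. \tag{10}$$

**Step 4: summation.** We have $\Phi=h(\mathbf V,\mathbf D)+h(\mathbf V\mid\mathbf D)+2h(L\mid\mathbf V,\mathbf D)$, and $E$ is defined over $\mathbb F(\mathbf V,\mathbf D)$. Adding (9), (10) and the bounds of Lemma 2 gives
$$\Phi\le h(D^1)+(m+1)\kappa+(m-1)\eta+(d+1)(a+r)-(a+1)(r-\beta)-e\mu. \tag{11}$$
In every setting $h(D^1)\le n$.

*Setting (A).* Here $d=m=n$, $r=n-\kappa$, $\eta\le n+1-a$ and $r-\beta\ge a$. Thus
$$\Phi\le 2Nm-1-a(a-1)<2Nm .$$

*Setting (B).* Here $d=n$, $m=n+2$, $r=n+1-\kappa$, $\eta\le n+1-a$ and $\mu=\lambda$. Thus
$$\Phi\le 2N^2+n+\kappa+(\kappa-\lambda).$$
We have $\kappa\le n-a$, and (8) gives $\kappa-\lambda\le a+1$. Hence $\Phi\le2Nm-1$.

*Setting (C).* Here $d=N$, $m=N+1$, $r=N-\kappa$ and $r-\beta\ge a$. Thus
$$\Phi\le 2Nm+\big[h(D^1)+\kappa-N\big]-N(\sigma-\eta)-a^2. \tag{12}$$
Write $D=D^1$. If $D$ is a sign matrix, then $h(D)=0$ and the bracket is nonpositive.

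Otherwise $D^2$ does not commute with $Y$, by connectedness. Since
$$\omega\big(x(V,D),x(V',D)\big)=V^T(D^2Y-YD^2)V',$$
the space $W_1$ is not isotropic. Neither is $W_1^\perp$, which is the image of $x(\cdot,D^{-1})$. Lemma 2 then improves (12) by $\mu-1\ge\kappa-1$, which is at least the bracket.

In both cases $\Phi\le2Nm-N(\sigma-\eta)-a^2$. Equality with $2Nm$ forces $E=L$ and $\eta=N$. ∎

### C. Combining the System With Its Conjugate

Let $\tilde x$ be the map (2) with $Y^*$ in place of $Y$. When $D$ has entries of modulus one, $x(V,D)^*=\tilde x(V^*,D^{-1})$. The angle equations and their conjugates therefore share a single set of unknown phases. This is why $h(\mathbf D)$ appears only once in $\Phi$.

**Lemma 5.** *Let $m=m_*$. Let $V$ be regular, $D$ a phase matrix and $L$ Lagrangian, with $x(V,D)\in L$ and $\tilde x(V^*,D^{-1})\in L^*$. In (A) and (B) suppose $D\neq\mathrm{Id}$. In (A) suppose also $\mathbf 1^TDYV=\mathbf 1^TD^{-1}Y^*V^*=0$. Then*
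$$h(L,L^*)+m\,h(V,V^*,D\mid L,L^*)\le 2Nm. \tag{13}$$
*The inequality is strict in (A) and (B). In (C) it is strict if $L$ is the graph of a matrix $Y'$ that satisfies Assumption 1 and is not of the form $\Sigma Y\Sigma$.*

*Proof.* Let $\mathbb G\subset\mathbb C$ be the algebraic closure of $\mathbb F(L,L^*)$. The tuple $z=(V,V^*,D)$ is a generic point of an irreducible variety $X$ over $\mathbb G$. Because $\mathbb G$ is algebraically closed, $X^{m+1}$ is irreducible. Because $\mathbb G$ is countable, $X^{m+1}$ has a generic point with complex coordinates. Write its components as $z^t=(V^t,\tilde V^t,D^t)$.

This list is exchangeable. Each $z^t$ satisfies exactly the same polynomial equations and inequations over $\mathbb G$ as $z$. Hence Lemma 4 applies to $(V^t,D^t)$ with $Y$ and $L$, and to $(\tilde V^t,(D^t)^{-1})$ with $Y^*$ and $L^*$. Call the two resulting quantities $\Phi$ and $\tilde\Phi$. The left side of (13) equals
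$$h(L,L^*,z^1,\dots,z^m)\le h(\mathbf D)+h(L,\mathbf V\mid\mathbf D)+h(L^*,\tilde{\mathbf V}\mid\mathbf D)=\tfrac12(\Phi+\tilde\Phi).$$
This proves (13), and its strictness in (A) and (B).

Suppose equality holds in (C), with $L$ the graph of a matrix $Y'$ satisfying Assumption 1. By Lemma 4, $h(D^tV^t\mid Y')=N$ for some $t$. By Lemma 1, $D^tV^t$ is regular for $Y'$. Applying (6) to $Y'$ gives $h(y^t_{\mathcal N}\mid Y')=n$. Lemma 3 then shows that $Y'=\Sigma Y\Sigma$. ∎

### D. Local Nondegeneracy

**Lemma 6.** *For almost every choice of states, the differential of the angle equations with respect to the $nm$ angles is injective at the true angles in each of these cases: (A) with $m=n$; (B) with $m=n+1$; and (C) with $m=n+1$ and $n\ge2$.*

*Proof.* See the Appendix. ∎

## IV. Estimation Conditions

### A. Sufficient Conditions

**Theorem 1 (Global phaseless observability).** *Fix any network in setting (A), (B) or (C), and let $m\ge m_*$. For almost every choice of $m$ states, the snapshots determine the network. In (A) and (B), the true angles are moreover the only real solution of the angle equations, modulo $2\pi$.*

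*Proof.* It suffices to treat $m=m_*$, since the result can be applied to each subset of $m_*$ snapshots. Let the states be generic. They are regular by Lemma 1.

Let phase matrices $D^1,\dots,D^m$ with entries of modulus one solve the angle equations. Let $L$ be a Lagrangian containing every $x(V^t,D^t)$, and put
$$\rho_t=h(L,L^*)+m\,h\big(V^t,(V^t)^*\mid L,L^*\big).$$
Genericity and subadditivity give
$$2Nm\le h(L,L^*)+\sum_{t=1}^m h\big(V^t,(V^t)^*\mid L,L^*\big)=\frac1m\sum_{t=1}^m\rho_t. \tag{14}$$

*Settings (A) and (B).* If $D^t\ne\mathrm{Id}$, then $\rho_t<2Nm$ by Lemma 5.

Suppose $D^t=\mathrm{Id}$, and let $L$ meet the graph of $Y_{\mathcal N}$ in dimension $n-b$. Lemma 2 gives $h(L)\le nb$. The state $V^t$ lies in the preimage of this intersection under $x(\cdot,\mathrm{Id})$, which has dimension $N-b$. The same bounds hold for the conjugates. Since $m\ge n$,
$$\rho_t\le 2nb+2m(N-b)\le 2Nm .$$

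Thus (14) forces $D^t=\mathrm{Id}$ for every $t$. The vectors $V^t_{\mathcal N}-V_0^t\mathbf 1$ span $\mathbb C^n$, so every explanation has $Y'_{\mathcal N}=Y_{\mathcal N}$. Hence $Y'=Y$.

*Setting (C).* Let the $D^t$ come from an explanation, and take $L$ to be the graph of $Y'$. Suppose $Y'$ is not of the form $\Sigma Y\Sigma$. If the network $Y'$ is connected, Lemma 5 gives $\rho_t<2Nm$ for every $t$.

If $Y'$ is disconnected, choose a component that does not contain bus $0$. On that component, multiply $D^t$ by a number transcendental over $\mathbb F(L,L^*,V^t,(V^t)^*,D^t)$. This rescaling commutes with $Y'$ and its conjugate, so it preserves the hypotheses of Lemma 5. Then (13) gives $\rho_t+m\le2Nm$.

Both cases contradict (14). Hence $Y'=\Sigma Y\Sigma$, and by (6) the states are $\Sigma V^t$. ∎

### B. Necessary Conditions

**Theorem 2.** *For every network, the number $m_*$ in Theorem 1 is the smallest possible.*

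1. *In (A), no $n-1$ snapshots determine the network.*
2. *In (B) and (C), for almost every choice of $n+1$ states the angle equations have a real solution other than the true one and, in (C), its sign changes. For almost every choice in a nonempty open set, the snapshots do not determine the network.*

*Proof.* Part 1 is the argument for phasor data in [5]. Choose $w\neq0$ with $w^T\mathbf 1=0$ and $w^TV^t=0$ for all $t$. Then $Y+\tau ww^T$ explains the data for every $\tau$.

For part 2, the equations (3) define a smooth map $G$ from a torus of dimension $n(n+1)$ to $\mathbb R^{n(n+1)}$. In (C), the sign matrices act freely on the torus by $D^t\mapsto\Sigma D^t$ and preserve $G$, so we pass to the quotient.

For a smooth map from a compact manifold without boundary to a connected manifold of equal dimension, all regular values have the same number of preimages modulo 2 [16, §4]. Since $G$ is not surjective, this number is even. If the true angles were the only zero of $G$, Lemma 6 would make $0$ a regular value with one preimage. So there is another zero.

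The case of (C) with $n=1$ is direct. There (3) holds whenever $D^1_{11}D^2_{11}=1$.

It remains to turn the second zero into an explanation. Normalize $V_0^t=1$, and consider the open set on which $|V^t_t|>3N$ for $t\le n$ and $|V^t_i|<1/N$ for $i\notin\{0,t\}$. On this set, whatever the angles, the voltage parts of the first $d$ vectors $x(V^t,D^t)$ form a strictly column diagonally dominant matrix, up to the order of the columns. These $d$ vectors therefore span the graph of a symmetric matrix. That graph is Lagrangian, so it contains every $x(V^t,D^t)$.

This gives an explanation, after completing the matrix to have zero row sums in (B). It is not an allowed one, since its angles are false. ∎

### C. Fixed Power Factors

Suppose, as in [1], that $q_i=k_ip_i$ for $i\in\mathcal N$, with constant $k_i\in\mathbb R$. Linear regression can then recover only $\mathbf S^v_p+\mathbf S^v_q\operatorname{diag}(k)$, however many snapshots are used.

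These states form a null set, so they need a separate argument. With $V_0=1$, the regular ones are given by (6) with
$$y_i=(1-jk_i)g_i,\qquad g_i=p_i/v_i^2\in\mathbb R.$$

**Theorem 3.** *Fix any network in setting (A) and any $k\in\mathbb R^n$. The following hold for almost every $g^1,\dots,g^m\in\mathbb R^n$.*

1. *If $m>n(n+1)/2$, the snapshots determine the network.*
2. *If the $k_i$ are pairwise distinct and $m=n$, no other explanation has angles in some neighborhood of the true angles.*

*Proof.* Enlarge $\mathbb F$ to contain the $k_i$, and let the $nm$ numbers $g_i^t$ be algebraically independent over $\mathbb F$. Any explanation has $h(Y')\le n(n+1)/2<m$. Since
$$nm\le h(Y')+\sum_{t=1}^m h(y^t_{\mathcal N}\mid Y'),$$
some $t$ has $h(y^t_{\mathcal N}\mid Y')=n$. Lemma 3 gives $Y'=\Sigma Y\Sigma$. The condition $Y'\mathbf 1=0$ forces $\Sigma=\mathrm{Id}$, and (6) identifies the states.

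For part 2, take $g^t$ to be $\varepsilon$ times the $t$-th unit vector. For small $\varepsilon$, case (A) in the proof of Lemma 6 shows that the differential is injective. The vectors $V^t_{\mathcal N}-\mathbf 1$ are also independent. Both properties are nonvanishing conditions on rational functions of the $g^t$, so they hold almost everywhere. The true angles are therefore an isolated solution, and they determine $Y$. ∎

**Remark 1.** The slack meter is essential in part 1. Suppose every $k_i$ equals $\tan\phi$. Then $e^{-2j\phi}Y^*$ with states $(V^t)^*$ reproduces all the data of setting (B), for any $m$.

## V. Algorithms and Applications

### A. Exact Sensitivity Matrix Recovery

**Corollary 1.** *Almost every set of $m_*$ snapshots determines $\tilde{\mathbf S}$ at each measured state where the power flow Jacobian is nonsingular. In (A) with $1\le m<n$, almost every set of $m$ snapshots fails to determine $\tilde{\mathbf S}$ at the first state.*

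*Proof.* The first claim follows from Theorem 1, since sign changes do not alter the Jacobian.

For the second, restrict all vectors to $\mathcal N$ and put
$$M=\operatorname{diag}(V^*)\,Y_{\mathcal N}\operatorname{diag}(V),\qquad C=\operatorname{diag}(v)^{-1}(\mathbf S^v_p-j\mathbf S^v_q).$$
Differentiate (1) as in [17], with $u_i=dV_i/V_i$. This gives
$$d(p+jq)=\operatorname{diag}(p+jq)\,u+M^*u^*.$$
By the definition of $C$, we have $\operatorname{Re}u=\operatorname{Re}\{C\,d(p+jq)\}$ for every $u$. Hence
$$C\operatorname{diag}(p+jq)+C^*M=\mathrm{Id}. \tag{15}$$

At the flat state the Jacobian is nonsingular and $C^*=Y_{\mathcal N}^{-1}$. Thus $C$ exists and is invertible at almost every state. At such a state, (15) recovers $Y_{\mathcal N}$ from $\tilde{\mathbf S}$, the state and the injections. The explanations $Y+\tau ww^T$ of Theorem 2 share their states and injections with $Y$. For small $\tau\neq0$, their sensitivity matrices must therefore differ from the true one. ∎

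### B. Estimation From Noisy Data

In (A) and (B), the theory gives a two-stage estimator:

1. Use (5) to form the residual $G(\vartheta)$ of the angle equations, and let $\vartheta^\#$ be a global minimizer of $\|G(\vartheta)\|$.
2. Form the vectors (2) at $\vartheta^\#$, and obtain $Y^\#_{\mathcal N}$ by a least-squares fit of their current parts to their voltage parts.

**Corollary 2.** *In (A) or (B), for almost every choice of $m_*$ states there are $c,\varepsilon_0>0$ with the following property. If every measurement has error at most $\varepsilon\le\varepsilon_0$, then $\operatorname{dist}(\vartheta^\#,\theta)+\|Y^\#_{\mathcal N}-Y_{\mathcal N}\|\le c\,\varepsilon$.*

*Proof.* Let $G_0$ be the noiseless residual. It has a unique zero by Theorem 1. Its differential there is injective by Lemma 6, applied in (B) to each set of $n+1$ snapshots. By compactness of the torus, $\|G_0(\vartheta)\|\ge c_1\operatorname{dist}(\vartheta,\theta)$ for some $c_1>0$.

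Also $\|G-G_0\|\le c_2\varepsilon$ uniformly. Hence $\|G_0(\vartheta^\#)\|\le\|G(\theta)\|+c_2\varepsilon\le2c_2\varepsilon$. Finally, the least-squares fit is smooth near the true data, because the voltage matrix has full row rank. ∎

### C. A Two-Bus Case Study

The counts can be checked by hand for one line of impedance $z$. In (A), a single snapshot gives $V_1/V_0=-(p_1+jq_1)/(p_0+jq_0)$, and hence $z$.

In (B), a snapshot says only that $|1-zy_1|=v_0/v_1$, which confines $z$ to a circle. Two generic circles through the true value meet in a second point, and a third circle removes it. Thus $n+2=3$ snapshots are needed.

## VI. Limitations and Future Work

### A. Analytical Results

Theorem 1 requires generic variation at every PQ bus. Zero-injection buses must first be removed by Kron reduction, and the theorem then concerns the reduced network. PV buses and phase-shifting transformers are not covered. Setting (C) includes coupled multi-phase networks, with one node per phase, provided that all phase voltages vary.

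The second networks in part 2 of Theorem 2 need not be passive, and the open set used there is far from nominal voltage. Prior knowledge of passivity, sparsity or angle limits may lower the counts.

Two problems remain open. One is the exact count when shunts are unknown and the slack injection is unmetered. The other is the exact global count under fixed power factors, which in (A) lies between $n$ and $n(n+1)/2+1$.

### B. Computational Results

The first stage of the estimator is nonconvex, and no efficient algorithm for it is claimed. The constant in Corollary 2 depends on the network and the states, and it may be large. The experiments in [7] show that angle measurements can greatly improve accuracy under noise, so equal snapshot counts do not imply equal precision.

## VII. Conclusion

Voltage magnitudes and complex powers determine a reciprocal AC network under the exact power flow equations, in each of the three settings studied. In a fully metered shunt-free network, losing the phase angles costs no additional snapshots. It costs one when shunts are unknown, and two when the slack injection is unmetered. The same snapshots determine the sensitivities of voltage magnitudes to complex power injections exactly.

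## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

Let $y_i=(Y'V)_i/V_i$. The symmetric matrix $\operatorname{diag}(V)(Y'-\operatorname{diag}y)\operatorname{diag}(V)$ has zero row sums and off-diagonal entries $Y'_{ik}V_iV_k$. By the matrix-tree theorem, its principal minor on $\mathcal N$ is
$$(-1)^n\sum_T\ \prod_{\{i,k\}\in T}Y'_{ik}V_iV_k,$$
where $T$ ranges over spanning trees. It suffices to show that this polynomial in $V$ is nonzero.

Number the buses so that each $i\ge1$ has a lower-numbered neighbor, and substitute $V_i=\tau^i$. A tree rooted at $0$ with parent map $\pi$ contributes the exponent $\sum_{i\geq1}(i+\pi(i))$. The least exponent is attained by exactly one tree, in which every bus has its lowest-numbered neighbor as parent. That term cannot cancel. ∎

### B. Proof of Lemma 2

In a symplectic space of dimension $2c$, the isotropic subspaces of dimension $\beta$ form a variety of dimension $\beta(2c-\beta)-\beta(\beta-1)/2$.

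The subspace $R=E\cap U$ has $h(R\mid U)\le\mu(d-e-\mu)$. The quotient $E/R$ is isotropic of dimension $\beta$ in $R^\perp/R$, which has dimension $2(a+\beta)$. Therefore
$$h(E\mid U)\le\mu(d-e-\mu)+\beta(2a+\beta)-\tfrac12\beta(\beta-1),$$
and the right side equals that of (7). Applying the same formula to $L/E\subset E^\perp/E$, with $c=\beta=a$, gives the bound on $h(L\mid E)$.

Now suppose $U$ is not isotropic, and put $\ell=\dim U$. The radical $U\cap U^\perp$ has dimension at most $\ell-2$. If $R$ lies in the radical, then $h(R\mid U)\le\mu(\ell-2-\mu)$.

Otherwise $R$ has a $\mu^2$-dimensional family of bases whose first vector lies outside the radical. Since $R$ is isotropic, that vector confines the other $\mu-1$ basis vectors to a hyperplane of $U$. Such subspaces $R$ thus form a family of dimension at most
$$\ell+(\mu-1)(\ell-1)-\mu^2=\mu(\ell-\mu)-(\mu-1).$$
In both cases the bound improves by at least $\mu-1$. ∎

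### C. Proof of Lemma 3

Scale $V$ so that $V_0=1$, and fix $i\in\mathcal N$. Since $y_1,\dots,y_n$ are algebraically independent over $\mathbb F(Y')$, there is a derivation $\partial$ of $\mathbb C$ that vanishes on $\mathbb F(Y')$, with $\partial y_i=1$ and $\partial y_l=0$ for the other $l\in\mathcal N$ [15].

Apply $\partial$ to $(Y-\operatorname{diag}y)V=0$ and multiply on the left by $V^T$. Symmetry gives $\sum_lV_l^2\,\partial y_l=0$, that is, $\partial y_0=-V_i^2$. The same argument for $(Y'-\operatorname{diag}y)DV=0$ gives $\partial y_0=-D_{ii}^2V_i^2$. Hence $D$ is a sign matrix.

The equation $(Y'D-DY)V=0$ now has coefficients in $\mathbb F(Y')$. The entries $V_1,\dots,V_n$ are algebraically independent over this field, because $y_{\mathcal N}$ is a rational function of them. Hence $Y'D=DY$. ∎

### D. Proof of Lemma 6

Injectivity is the nonvanishing of a polynomial in the real and imaginary parts of the states, so one example suffices in each case. Let $\alpha^t\in\mathbb R^n$ be the angle perturbation in snapshot $t$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors. In each example we divide the linearized equations by $j\varepsilon$ and show that their limit as $\varepsilon\to0$ is injective.

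For (A) and (B), take $V_0^t=1$ and $(YV^t)_{\mathcal N}=\varepsilon J^t+O(\varepsilon^2)$, so that $V^t=\mathbf 1+O(\varepsilon)$. The limits of (3) and (4) are, respectively,
$$(\alpha^s)^TJ^t=(\alpha^t)^TJ^s,\qquad (\alpha^t)^TJ^t=0 .$$

*Setting (A).* Take $J^t=(1-jk_t)\mathbf e_t$ with distinct real $k_t$. For $s\ne t$, the first equation reads $\alpha^s_t(1-jk_t)=\alpha^t_s(1-jk_s)$, which forces $\alpha^s_t=0$. The second gives $\alpha^t_t=0$.

*Setting (B).* Index the snapshots by $0,\dots,n$. Take $J^t=\mathbf e_{t+1}+j\mathbf e_t$, with the conventions $\mathbf e_0=\mathbf e_{n+1}=0$ and $\alpha^s_0=\alpha^s_{n+1}=0$. The first equation gives $\alpha^s_{t+1}=\alpha^t_{s+1}$ and $\alpha^s_t=\alpha^t_s$. Thus $\alpha^0_i=\alpha^i_0=0$, and $\alpha^s_i=\alpha^i_s=\alpha^{s-1}_{i+1}$ for $s\geq1$. Induction on $s$ gives $\alpha^s=0$.

*Setting (C).* Equation (3) reads
$$\sum_i D^s_{ii}D^t_{ii}V^s_iV^t_i\,(y^t_i-y^s_i)=0.$$
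Fix a regular state $V^0$. Use (6) to define nearby states $V^1,\dots,V^n$, with the same slack voltage, by $y^t_i=y^0_i+\varepsilon J^t_i/(V_i^0)^2$ for $i\in\mathcal N$. With $J^0=0$, the limit equations are
$$(\alpha^s+\alpha^t)^T(J^t-J^s)=0.$$
Let $J$ and $B$ have columns $J^t$ and $\alpha^t-\alpha^0$, for $t=1,\dots,n$. The equations say that $B^TJ$ is symmetric with diagonal $-2J^T\alpha^0$.

Take $J=\Delta Q$, where $Q$ is real and invertible and $\Delta=\operatorname{diag}(e^{j\delta_i})$ has distinct $\delta_i\in[0,\pi)$. Then $Q^{-T}B^T\Delta$ is symmetric, which forces the real matrix $Q^{-T}B^T$ to be diagonal. Write it as $\operatorname{diag}(\xi)$. With $\circ$ the entrywise product, the condition on the diagonal becomes
$$\Delta^{-1}H\Delta\,\xi=-2\alpha^0,\qquad H=Q^{-T}(Q\circ Q)^T .$$

Choose $Q^T=\mathrm{Id}+\tau\Pi$, where $\Pi$ is the permutation matrix of an $n$-cycle. Since $n\ge2$, we have $H=\mathrm{Id}-\tau\Pi+O(\tau^2)$, and so
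$$\operatorname{Im}\{\Delta^{-1}H\Delta\}=-\tau\,\big[\Pi_{ik}\sin(\delta_k-\delta_i)\big]_{i,k}+O(\tau^2).$$
This matrix is invertible for small real $\tau\ne0$. Since $\xi$ and $\alpha^0$ are real, $\xi=0$. Therefore $\alpha^0=0$ and $B=0$. ∎
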